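\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Revenue Maximization with Ex-Post Budgets by Direct Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers $m$ items to $n$ additive bidders with private budgets. The bidders' types are drawn independently from explicitly listed finite distributions, and the values and budget of one bidder may be correlated. Daskalakis, Devanur and Weinberg gave a polynomial-time $3$-approximation to the optimal revenue among Bayesian Incentive Compatible mechanisms that are individually rational and budget respecting ex-post and never pay the bidders. Their guarantee allows an additive error $\epsilon$ in both revenue and incentives.

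We give a short proof of this theorem, with $\epsilon=0$. We solve one explicit linear program and implement exactly one third of its solution by visiting the bidders in turn. The proof needs neither the reduction from mechanism design to algorithm design nor the rounding theorem for generalized assignment on which the original rests. The only result it takes from elsewhere is that linear programs can be solved in polynomial time. The same rounding recovers their $3$-approximation for budgeted-additive virtual welfare maximization.
\end{abstract}

\section{Introduction}

A bidder with a budget may ask two things of an auction: that it never charge her more than she has, and that it never charge her more than her items are worth. Either promise alone can be kept by rearranging payments that are acceptable on average. Charging each bidder her expected payment keeps the first, and charging her in proportion to the value she receives keeps the second. Keeping both is harder, because it restricts which bundles the seller can profitably award.

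Daskalakis, Devanur and Weinberg~\cite{DDW} showed how to keep both promises while approximating the optimal revenue within a factor of $3$. For any $\epsilon>0$, their algorithm takes time polynomial in the input length and $1/\epsilon$. With high probability it finds a mechanism that is Bayesian Incentive Compatible (BIC) up to an additive $\epsilon$ and has revenue at least $\OPT/3-\epsilon$. This paper gives a direct proof of their theorem, which also removes the error terms. \emph{For independent additive bidders with explicitly listed distributions over values and budgets, we find in deterministic polynomial time a randomized auction that is
\begin{itemize}
\item exactly BIC,
\item ex-post individually rational (IR), with non-negative payments, and
\item ex-post budget respecting,
\end{itemize}
and that earns at least a third of the revenue of any auction with these properties.}

\subsection{Overview of Techniques}

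The proof in~\cite{DDW} has three layers. First, the reduction of Cai, Daskalakis and Weinberg~\cite{CDW}, which uses sampling and the ellipsoid method with approximate separation, turns the auction problem into a virtual welfare problem with a mixed-sign objective. Next, a relaxation of that problem is encoded as a generalized assignment instance and rounded by the theorem of Shmoys and Tardos~\cite{ST}. Last, the resulting bundles, which may exceed the budgets, are each partitioned into three.

We work with the auction problem itself. We write a linear program for the interim allocations $\pi$ and payments $p$, asking for feasibility only in expectation. The incentive constraints are homogeneous, so any mechanism whose interim form is exactly $(\pi/3,p/3)$ is BIC. To build one, we spread each payment over the items as item prices. We then draw for each bidder a bundle that she can always afford at these prices, with marginals $\pi/2$. This takes one sort and a comparison of a sum with an integral (Lemma~\ref{lem:bundle}).

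The bidders are served in order. Each item is to be sold with total probability at most $1/3$, so each bidder finds it unsold with probability at least $2/3$. A coin lowers this to exactly $2/3$, and $\frac12\cdot\frac23=\frac13$. A bidder who loses part of her bundle pays only for the rest, so both ex-post promises survive.

The virtual welfare problem plays no part in this argument. Its $3$-approximation is included in the main theorem of~\cite{DDW}, so we derive that too. It follows because an exact scaling multiplies every linear objective by $1/3$, whatever the signs of its coefficients.

\subsection{Related Work}

We know of no earlier proof of the theorem other than that of~\cite{DDW}. The work closest in method to ours is that of Bhattacharya, Goel, Gollapudi and Munagala~\cite{BGGM}. They solve a linear program that is feasible in expectation, serve the bidders sequentially, and scale allocations and payments by a common factor. The result is a $4$-approximate all-pay auction, which is only interim IR. We follow their plan. Capping values at the budget also appears in their paper and in~\cite{DDW}. Alaei~\cite{Alaei} improved the factor for interim IR to $2$, and our coins are his ``conservative magician'' with one wand. Bhawalkar, Mertzanidis, Mohan and Psomas~\cite{BMMP} develop this plan into a general framework based on contention resolution, again with interim IR.

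Payments proportional to value are used by Daskalakis and Weinberg~\cite[Appendix~D]{DW} to pass from interim to ex-post IR. They point out that this can violate budgets. What we add is to choose such prices first, and then to correlate the items in a bidder's bundle according to those prices so that no violation occurs.

The lottery that does this is assembled from known ideas. It is Madow's systematic sampling~\cite{Madow}, applied to the sorted unit slots of Shmoys and Tardos~\cite{ST} for a single machine. One item is split off at the cost of a factor $2$, as in Chekuri and Khanna~\cite{CK}. Preserving incentives by writing a scaled fractional solution as a lottery over integral ones goes back to Lavi and Swamy~\cite{LS}. We prove what we need from scratch.

\subsection{Conclusions and Future Work}

For the approximation theorem of~\cite{DDW}, a relaxation in expectation and item prices are enough. Their machinery does give further results that we do not reprove: a description of the optimal mechanism as a distribution over virtual welfare maximizers, and optimal or nearly optimal mechanisms for a constant number of items. Our argument leaves room to improve the constant (Remark~\ref{rem:better}), and it would be interesting to determine the best ratio achievable in polynomial time.

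\section{Preliminaries}

We recall the model of~\cite{DDW} and the two problems in their main theorem. All input numbers are rational.

\paragraph{Bidders} There are $n$ bidders and $m$ indivisible items. A type $t$ consists of item values $v_j(t)\ge0$, which add over bundles, and a budget $b(t)\ge 0$. Bidder $i$ has a finite set $T_i$ of possible types and reports. She has type $t\in T_i$ with probability $f_i(t)$, independently of the other bidders. We call $s_j(t)=\min\{v_j(t),b(t)\}$ the \emph{capped value} of item $j$.

\paragraph{Mechanisms} A mechanism maps reports $(t_1,\dots,t_n)$ to a random allocation $x\in\{0,1\}^{n\times m}$, with $\sum_i x_{ij}\le1$ for all $j$, and random payments $q_i$. Its \emph{interim form} $(\pi,p)$ lists the expectations $\pi_{ij}(t)$ of $x_{ij}$ and $p_i(t)$ of $q_i$ when bidder $i$ reports $t$ and the others report truthfully.\footnote{We allow a mechanism to draw from an explicitly listed rational distribution. With fair bits only, rejection sampling does this exactly in expected polynomial time. Cancelling the sale when sampling takes too long gives a worst-case time bound, with an exponentially small additive error of the kind allowed in~\cite{DDW}.}

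\begin{definition}[Admissible]
A mechanism is admissible if it makes no positive transfers, is ex-post budget respecting, and is ex-post IR. That is, for all reports, all random choices and all $i$,
\[
0\le q_i\le \min\Big\{b(t_i),\ \sum_j v_j(t_i)x_{ij}\Big\}.
\]
\end{definition}

\begin{definition}[Bayesian Incentive Compatible]
Fix sets $E_i\subseteq T_i\times T_i$ of possible deviations. A mechanism is BIC if, for all $i$ and all $(t,t')\in E_i$,
\begin{equation}\label{eq:bic}
\sum_j v_j(t)\pi_{ij}(t)-p_i(t)\ \ge\ \sum_j v_j(t)\pi_{ij}(t')-p_i(t').
\end{equation}
\end{definition}

Two settings are treated in~\cite{DDW}. In the standard one, $E_i$ contains all pairs. In the other, bidders cannot overstate their budgets, and $E_i$ contains the pairs with $b(t')\le b(t)$. Our proof works for any given sets $E_i$, so it covers both (see also Remark~\ref{rem:hard}).

\medskip
\noindent\textbf{Budgeted Revenue Maximization} (BMeD($[n+1]^m,\mathbb{R}_+^{m+1},\textsc{Revenue}$) in~\cite{DDW}):\\
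\textsc{Input}: The sets $T_i$ and $E_i$ and the probabilities $f_i(t)$, listed explicitly.\\
\textsc{Output}: An admissible BIC mechanism.\\
\textsc{Goal}: Maximize the expected revenue $\sum_i\sum_{t\in T_i}f_i(t)p_i(t)$.

\medskip
\noindent\textbf{Budgeted-Additive Virtual Welfare Maximization}:\\
\textsc{Input}: Budgets $b_i\ge0$, values $v_{ij}\ge0$, multipliers $\lambda_i\ge0$ and virtual values $w_{ij}$ of either sign.\\
\textsc{Output}: An allocation $x$.\\
\textsc{Goal}: Maximize the virtual welfare $\sum_i\lambda_i\min\{b_i,\sum_j v_{ij}x_{ij}\}+\sum_{i,j}w_{ij}x_{ij}$.

\medskip
In either problem $\OPT$ denotes the optimal value, and a $3$-approximation is an output of value at least $\OPT/3$.

\section{Main Results}

Section~\ref{sec:comp} contains the whole proof. Section~\ref{sec:ext} records two variations.

\subsection{Computational Results}\label{sec:comp}

We start from the following linear program, which has polynomial size.

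\medskip
\noindent\textbf{Variables:}
\begin{itemize}
\item $\pi_{ij}(t)\in[0,1]$ and $p_i(t)\ge0$, for all bidders $i$, items $j$ and types $t\in T_i$. We abbreviate $\bar\pi_{ij}=\sum_{t\in T_i} f_i(t)\pi_{ij}(t)$.
\end{itemize}
\textbf{Constraints:}
\begin{itemize}
\item[(C1)] $\sum_i\bar\pi_{ij}\le1$ for all $j$: each item is sold at most once on average.
\item[(C2)] $p_i(t)\le b(t)$ and $p_i(t)\le\sum_j s_j(t)\pi_{ij}(t)$ for all $i,t$: on average, a payment exceeds neither the budget nor the capped value received.
\item[(C3)] The incentive constraints~\eqref{eq:bic}.
\end{itemize}
\textbf{Maximizing:}
\begin{itemize}
\item $\sum_i\sum_{t\in T_i}f_i(t)p_i(t)$.
\end{itemize}

\begin{observation}\label{obs:relax}
The interim form of every admissible mechanism satisfies (C1) and (C2).
\end{observation}

\begin{proof}
In every outcome we have $\sum_i x_{ij}\le1$ and $0\le q_i\le b(t_i)$. We also have $q_i\le\sum_j s_j(t_i)x_{ij}$. Indeed, if bidder $i$ receives an item worth more than her budget, the right side is at least $b(t_i)$, and otherwise it is her value for her bundle. Now take expectations.
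\end{proof}

Fix any $(\pi,p)$ satisfying (C1) and (C2). Define \emph{item prices} by scaling down the capped values:
\[
r_{ij}(t)=s_j(t)\cdot\frac{p_i(t)}{\sum_k s_k(t)\pi_{ik}(t)}.
\]
If the denominator is $0$, then $p_i(t)=0$ and we set $r_{ij}(t)=0$. By (C2),
\begin{equation}\label{eq:prices}
0\le r_{ij}(t)\le\min\{v_j(t),b(t)\}
\qquad\text{and}\qquad
\sum_j r_{ij}(t)\pi_{ij}(t)=p_i(t)\le b(t).
\end{equation}
So a random bundle with marginals $\pi_{ij}(t)$ is affordable on average. If the marginals are halved, it can be made affordable always.

\begin{lemma}\label{lem:bundle}
Let $\pi_1,\dots,\pi_m\in[0,1]$ and $r_1,\dots,r_m\in[0,b]$ satisfy $\sum_j r_j\pi_j\le b$. There is a random set $R\subseteq[m]$ such that $\Pr[j\in R]=\pi_j/2$ for all $j$, and $\sum_{j\in R}r_j\le b$ always. It takes at most $2m+2$ values, and its distribution can be computed in polynomial time.
\end{lemma}

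\begin{proof}
Number the items so that $r_1\ge\dots\ge r_m$, and give item $j$ the interval
\[
I_j=[\pi_1+\dots+\pi_{j-1},\ \pi_1+\dots+\pi_j).
\]
Let $\rho$ be the function on $[0,\infty)$ that equals $r_j$ on $I_j$ and $0$ beyond these intervals. It is non-increasing, and its integral is $\sum_j r_j\pi_j\le b$. Draw $\theta$ uniformly from $[0,1)$ and set
\[
A=\{j:\theta\in I_j\},\qquad B=\{j:\theta+k\in I_j\text{ for some integer }k\ge1\}.
\]
Let $R$ be $A$ or $B$, according to a fair coin.

As $I_j$ is half-open of length $\pi_j\le1$, it contains at most one of the points $\theta,\theta+1,\dots$, and it contains one with probability $\pi_j$. Hence $\Pr[j\in R]=\pi_j/2$. The set $A$ has at most one item, so its price is at most $b$. The price of $B$ is
\[
\sum_{k\ge1}\rho(\theta+k)\ \le\ \sum_{k\ge1}\int_{k-1}^{k}\rho(u)\,du\ \le\ b .
\]
Finally, the fractional parts of the endpoints of the $I_j$ cut $[0,1)$ into at most $m+1$ intervals, and $A$ and $B$ are constant on each. This lists the distribution.
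\end{proof}

We can now describe the mechanism associated with $(\pi,p)$.

\medskip
\noindent\textbf{Phase One, Preparation:}
\begin{enumerate}
\item For each $i$ and $t\in T_i$, compute the prices $r_{ij}(t)$. Apply Lemma~\ref{lem:bundle} to these prices, the marginals $\pi_{ij}(t)$ and the budget $b(t)$. Its hypotheses hold by~\eqref{eq:prices}.
\item For each $i$ and $j$, set $a_{ij}=1-\frac13\sum_{k<i}\bar\pi_{kj}$. By (C1), $a_{ij}\ge2/3$.
\end{enumerate}
\textbf{Phase Two, Sale.} For $i=1,\dots,n$, with all draws independent:
\begin{enumerate}
\item Draw a bundle $R_i$ from the distribution prepared for the report $t_i$. For each item $j$, toss a coin that shows heads with probability $2/(3a_{ij})$.
\item Give bidder $i$ each item $j\in R_i$ that is still unsold and whose coin shows heads, and charge her $r_{ij}(t_i)$ for it.
\end{enumerate}

\begin{theorem}\label{thm:round}
If $(\pi,p)$ satisfies (C1) and (C2), this mechanism is admissible and its interim form is exactly $(\pi/3,p/3)$.
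\end{theorem}

\begin{proof}
By~\eqref{eq:prices}, the price of each item lies between $0$ and its reported value. Bidder $i$ receives a subset of $R_i$, so by Lemma~\ref{lem:bundle} she pays at most $b(t_i)$. Thus the mechanism is admissible.

We show by induction on $i$ that bidder $i$, reporting $t$, receives item $j$ with probability $\pi_{ij}(t)/3$. By the claim for earlier bidders, each $k<i$ receives $j$ with overall probability $\bar\pi_{kj}/3$. These events are disjoint, so $j$ reaches bidder $i$ unsold with probability $a_{ij}$. Whether it does depends only on the types and draws of the earlier bidders. It is therefore unaffected by $i$'s report and independent of her bundle and coins. So she receives $j$ with probability
\[
a_{ij}\cdot\frac{\pi_{ij}(t)}{2}\cdot\frac{2}{3a_{ij}}=\frac{\pi_{ij}(t)}{3}.
\]
By~\eqref{eq:prices}, her expected payment is $\sum_j r_{ij}(t)\pi_{ij}(t)/3=p_i(t)/3$.
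\end{proof}

Both parts of the main theorem of~\cite{DDW} follow, with no additive error and no probability of failure.

\begin{theorem}\label{thm:main}
Each of the following problems has a deterministic polynomial-time $3$-approximation algorithm.
\begin{enumerate}
\item Budgeted Revenue Maximization, for independent additive bidders with explicitly listed type distributions. The randomized mechanism returned is admissible, is exactly BIC, and runs in polynomial time.
\item Budgeted-Additive Virtual Welfare Maximization.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, solve the linear program and apply Theorem~\ref{thm:round} to an optimal solution $(\pi,p)$. By Observation~\ref{obs:relax} the value of the program is at least $\OPT$, and the mechanism earns a third of that value. Dividing (C3) by $3$ shows that the mechanism is BIC. Both phases take polynomial time.

For the second part, give bidder $i$ a single type, with values $v_{ij}$ and budget $b_i$. Maximize $\sum_i\lambda_ip_i+\sum_{i,j}w_{ij}\pi_{ij}$ subject to (C1) and (C2). Any allocation $x$, with payments $\min\{b_i,\sum_j v_{ij}x_{ij}\}$, is an admissible mechanism, so the maximum $L$ is at least $\OPT$ by Observation~\ref{obs:relax}. Theorem~\ref{thm:round} gives a random outcome $(x,q)$ for which
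\[
W=\sum_i\lambda_iq_i+\sum_{i,j}w_{ij}x_{ij}=\sum_{i,j}(\lambda_ir_{ij}+w_{ij})x_{ij}
\]
has expectation exactly $L/3$. By admissibility and $\lambda_i\ge0$, the virtual welfare of $x$ is at least $W$.

To find an outcome with $W\ge L/3$, fix the bundles and coins one at a time, each time maximizing the conditional expectation of $W$. There are at most $2m+2$ choices per step. The expectations are computed from $\Pr[x_{ij}=1]=y_{ij}\prod_{k<i}(1-y_{kj})$, where $y_{ij}$ is the current probability that $j\in R_i$ and bidder $i$'s coin for $j$ shows heads.
\end{proof}

\subsection{Extensions}\label{sec:ext}

The second incentive setting of~\cite{DDW} is motivated by bidders whose utility is $-\infty$ when charged more than their true budget. There, overstatement is deterred by occasionally collecting the reported budget. The same device works here. We cap the charge so as to keep ex-post IR.

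\begin{remark}\label{rem:hard}
For such bidders and any rational $\delta\in(0,1)$, one can find in polynomial time an admissible mechanism in which truthful reporting is an exact Bayesian equilibrium, and which earns at least $(1-\delta)/3$ times the revenue of any such mechanism.

To see this, let $h(t)=\min\{b(t),\sum_j v_j(t)\}$ and $E_i=\{(t,t'):h(t')\le b(t)\}$. An admissible mechanism never charges a report $t'$ more than $h(t')$, so every truthful one is BIC for these sets. Let $\eta$ be the least positive value of $h$; if there is none, no revenue is possible. With probability $1-\delta$, run the mechanism of Theorem~\ref{thm:main} for these sets. Otherwise pick a bidder uniformly at random, and let $t'$ be her report. If $h(t')>0$, give her all the items and charge her $h(t')$ with probability $\eta/h(t')$. If $h(t')=0$, sell nothing.

A deviation outside $E_i$ now has utility $-\infty$. A deviation in $E_i$ gains nothing in the new branch. There, the chosen bidder, of type $t$, gets $u=\sum_j v_j(t)-\eta$ if $h(t')>0$, and $0$ otherwise. If $h(t)>0$, the truth gives her $u\ge0$. If $h(t)=0$, the truth gives her $0$, and $0<h(t')\le b(t)$ forces all her values to be $0$, so that $u<0$.
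\end{remark}

A better rule for resolving conflicts over items gives a better constant.

\begin{remark}\label{rem:better}
If all listed types have positive probability, the factor $3$ in the first part of Theorem~\ref{thm:main} can be lowered to $2.55$. We use the following result of Feige and Vondr\'ak~\cite{FV}. Suppose players request an item independently with known probabilities $y_i$, and $Y=\sum_i y_i>0$. Then an explicit polynomial-time rule, which sees only the set of requests, gives the item to each player with probability exactly $(1-\prod_i(1-y_i))/Y$, conditional on her requesting it.

Let bidder $i$ request the items of $R_i$, apply this rule to each item, and charge the same item prices. Here $y_i=\bar\pi_{ij}/2$ and $Y\le1/2$. So whatever her report, a request succeeds with a known probability that is at least $(1-e^{-Y})/Y\ge2(1-e^{-1/2})>0.785$. Withhold items at random to make this probability exactly $0.785$. The mechanism is admissible as before, its interim form is $0.3925\,(\pi,p)$, and $0.3925>1/2.55$.
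\end{remark}

\begin{thebibliography}{99}

\bibitem{Alaei}
S.~Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. In \emph{FOCS}, 2011. arXiv:1106.0961.

\bibitem{BGGM}
S.~Bhattacharya, G.~Goel, S.~Gollapudi and K.~Munagala. Budget-constrained auctions with heterogeneous items. \emph{Theory of Computing} 8:429--460, 2012. arXiv:0907.4166.

\bibitem{BMMP}
K.~Bhawalkar, M.~Mertzanidis, D.~Mohan and A.~Psomas. Mechanism design via the interim relaxation. arXiv:2407.12699, 2024.

\bibitem{CDW}
Y.~Cai, C.~Daskalakis and S.~M. Weinberg. Understanding incentives: Mechanism design becomes algorithm design. In \emph{FOCS}, 618--627, 2013.

\bibitem{CK}
C.~Chekuri and S.~Khanna. A polynomial time approximation scheme for the multiple knapsack problem. \emph{SIAM Journal on Computing} 35(3):713--728, 2005.

\bibitem{DDW}
C.~Daskalakis, N.~R. Devanur and S.~M. Weinberg. Revenue maximization and ex-post budget constraints. In \emph{EC}, 2015; journal version in \emph{ACM Transactions on Economics and Computation}, 2018. We refer to the version arXiv:1605.02054.

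\bibitem{DW}
C.~Daskalakis and S.~M. Weinberg. On optimal multi-dimensional mechanism design. arXiv:1112.4006, 2011.

\bibitem{FV}
U.~Feige and J.~Vondr\'ak. The submodular welfare problem with demand queries. \emph{Theory of Computing} 6:247--290, 2010.

\bibitem{LS}
R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{Journal of the ACM} 58(6), 2011.

\bibitem{Madow}
W.~G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics} 20(3):333--354, 1949.

\bibitem{ST}
D.~B. Shmoys and \'E.~Tardos. Scheduling unrelated machines with costs. In \emph{SODA}, 1993.

\end{thebibliography}
\end{document}
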